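# A Short Proof of the Guarantee for Active Regression by Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato and Munos (2014) showed that an active learner for misspecified linear regression can approach the risk of the best sampling weights that are constant on the cells of a given partition. We give a shorter proof of this theorem, for the same algorithm, with the same leading constant and the same requirement on the label budget. Each estimated weight is the Euclidean length of a vector of residuals. Comparing this vector with the residuals of the optimal predictor on the same sample replaces the three lemmas of the original analysis by one chain of inequalities. The argument also shows that a small change to the algorithm reduces the remainder, for $m$ labels, from order $m^{-6/5}$ to order $m^{-4/3}$.

## 1 Introduction

A passive learner for linear regression receives labeled examples drawn at random. An active learner receives unlabeled examples at no cost, and pays only for the labels that it requests. When the optimal predictor has much larger errors in some regions than in others, the active learner can gain by spending more of its budget there. These regions are unknown at the outset, so part of the budget must be used to find them.

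Sabato and Munos (2014) proved that a vanishing fraction of the budget suffices. Their algorithm fits a pilot predictor, measures its residuals in each cell of a partition, and draws a final sample with weights computed from these measurements. Their main theorem bounds its excess loss by the rate guaranteed to an oracle that knows the best weights, plus a remainder of order $m^{-6/5}$.

This work gives a simpler proof of that theorem. The original proof, which is the only one we know of, uses three lemmas. Lemma 5.3 there conditions on the pilot and compares each squared weight with a random population quantity. Lemma 5.4 compares that quantity with the squared oracle weight. Lemma 5.2 converts the resulting two-parameter error bound into a bound on the risk, which involves three different powers of the oracle risk.

We remove the pilot *before* using concentration. An estimated weight is a Euclidean length, so it is a monotone and Lipschitz function of the residuals. The pilot's residuals can therefore be replaced, deterministically, by those of the optimal predictor. Concentration is then needed only for one fixed function. The intermediate population quantities and the conditioning on the pilot disappear. The error in the weights is additive, so the risk bound follows by direct substitution and needs no perturbation lemma.

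The algorithm, the reweighting framework, the bound on the pilot, and the use of Hoeffding's inequality to overestimate the weights are all due to Sabato and Munos. A population version of our triangle inequality appears inside the proof of their Lemma 5.4. Like them, we use the passive learner of Hsu and Sabato (2014, 2016) as a subroutine. The oracle weights are the classical allocation of Neyman (1934). Carpentier and Munos (2011, 2012) work with upper confidence bounds on standard deviations in stratified Monte-Carlo integration, and obtain a remainder of order $m^{-4/3}$, up to logarithmic factors. The modification in Section 6 follows their idea. Among later works, Chaudhuri et al. (2015) study active maximum likelihood estimation in well-specified models, and Chen and Price (2019) bound the label complexity of regression in terms of the dimension and the relative error.

**Outline** Section 2 fixes the notation and states the cited results. Sections 3 and 4 recall weighted sampling and the oracle risk. Section 5 gives the algorithm, the main theorem and its proof. Section 6, which is not needed for that proof, derives the smaller remainder.

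## 2 Setting and Preliminaries

Let $(X,Y)\sim D$ take values in $\mathbb R^d\times\mathbb R$. Expectations without a subscript refer to $D$. The learner knows the marginal of $X$, can draw from it freely, and pays one unit for each label. As in Sabato and Munos (2014), the support of $X$ is bounded and $\Sigma=\mathbb E[XX^\top]$ is invertible. Write
$$\|w\|=\sqrt{w^\top\Sigma w},\qquad \|x\|_*=\sqrt{x^\top\Sigma^{-1}x},\qquad \Lambda=\mathbb E\|X\|_*^4 .$$
Then $|x^\top w|\le\|x\|_*\|w\|$ and $\mathbb E\|X\|_*^2=\operatorname{tr}(\Sigma^{-1}\Sigma)=d$.

The loss $L(w)=\mathbb E(X^\top w-Y)^2$ attains its minimum $L_\star$ at $w_\star$, and $L(w)-L_\star=\|w-w_\star\|^2$. Let $r(x,y)=|x^\top w_\star-y|$. The learner is given $b\ge0$ such that
$$r(x,y)\le b\|x\|_*\quad\text{on the support of }D. \tag{1}$$
The notation $O(u)$ stands for a quantity bounded by a universal constant times $u$.

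The main proof uses two known results. The first is the inequality of Hoeffding (1963): the average of $t$ i.i.d. variables in $[0,B]$ exceeds its mean by $u>0$ or more with probability at most $e^{-2tu^2/B^2}$, and likewise for the lower tail. The second is the guarantee of the passive subroutine.

**Theorem 2.1** (Hsu and Sabato). *There are universal constants $C,c\ge1$ and $c',c''\ge e$, and an algorithm $\mathrm{REG}$, with the following property. Let $\delta\in(0,1/2]$, and suppose that $\|X\|_*\le R$ almost surely. If $S$ consists of $n\ge cR^2\log(c'R)\log(c''/\delta)$ independent draws from $D$, then with probability at least $1-\delta$ the output $\hat w=\mathrm{REG}(S,\delta)$ satisfies*
$$\|\hat w-w_\star\|^2\le\frac{C\log(1/\delta)}{n}\,\mathbb E\big[\|X\|_*^2\,r^2\big].$$

This is the form described in Appendix A of Sabato and Munos (2014), and it defines the constant $C$ in their main theorem. It concerns only passive learning, and does not require (1). A proof is included in Appendix A below.

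## 3 The Risk of a Weight Function

A *weight function* is a positive function $\phi$ with $\mathbb E\phi(X)=1$. To draw from $P_\phi$, draw $(x,y)$ with density $\phi(x)$ relative to $D$, and divide the pair by $\sqrt{\phi(x)}$. The density depends only on $x$, so rejection sampling achieves this with one label.

If $f(x,y)$ is positively homogeneous of degree $k$, then $\mathbb E_{P_\phi}f=\mathbb E[\phi^{1-k/2}f]$. The case $k=2$ shows that $P_\phi$ has the same $\Sigma$, $L$ and $w_\star$ as $D$. The case $k=4$ shows that, under $P_\phi$, the expectation in Theorem 2.1 equals the *risk*
$$\rho(\phi)=\mathbb E\big[\|X\|_*^2\,r^2/\phi(X)\big].$$
Suppose that $\phi(x)\ge\|x\|_*^2/R^2$ on the support of $X$, and that $n\ge cR^2\log(c'R)\log(c''/\delta)$. Then $\mathrm{REG}$, applied to $n$ draws from $P_\phi$, gives with probability at least $1-\delta$
$$\|\hat w-w_\star\|^2\le\frac{C\rho(\phi)\log(1/\delta)}{n}. \tag{2}$$

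## 4 The Oracle Risk with Strata

Fix a partition $\mathcal A=\{A_1,\dots,A_K\}$ of the support of $X$, and let
$$p_i=\mathbb P[X\in A_i],\qquad \mu_i=\mathbb E\big[\|X\|_*^2r^2\mid X\in A_i\big],\qquad \Theta_i=\mathbb E\big[\|X\|_*^4\mid X\in A_i\big].$$
For positive $a_1,\dots,a_K$, let $\phi_a$ equal $a_i/\sum_jp_ja_j$ on $A_i$. Then
$$\rho(\phi_a)=\Big(\sum_ip_ia_i\Big)\Big(\sum_ip_i\mu_i/a_i\Big). \tag{3}$$
By the Cauchy–Schwarz inequality, the infimum of (3) is the *oracle risk* $\rho^\star_{\mathcal A}=(\sum_ip_i\sqrt{\mu_i})^2$, which corresponds to $a_i=\sqrt{\mu_i}$. Jensen's inequality and the bound $\mu_i\le b^2\Theta_i$ give
$$\sum_ip_i\sqrt{\Theta_i}\le\sqrt\Lambda,\qquad \sqrt{\rho^\star_{\mathcal A}}\le b\sqrt\Lambda. \tag{4}$$

To estimate $\mu_i$, the algorithm uses a distribution $Q_i$: draw $(x,y)$ with density $\|x\|_*^4\,\mathbb I[x\in A_i]/(p_i\Theta_i)$ relative to $D$, and divide the pair by $\|x\|_*$. This also costs one label. By this definition and (1), under $Q_i$ we have
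$$\|x\|_*=1,\qquad 0\le r\le b,\qquad s_i^2:=\mathbb E_{Q_i}[r^2]=\mu_i/\Theta_i. \tag{5}$$

## 5 The Active Learner and Its Analysis

The following is the algorithm of Sabato and Munos, with the rounding made explicit. We take $b>0$, $p_i>0$, $X\neq0$ and $t\ge1$, so that every step is defined. The degenerate cases are covered in Appendix B.

---

**Algorithm 1.** Input: confidence $\delta\in(0,1)$, label budget $m$, partition $\mathcal A$.

Set $m_1=m_2=\lfloor m^{4/5}/2\rfloor$, $\ m_3=m-m_1-m_2$, $\ t=\lfloor m_2/K\rfloor$, and
$$\Delta=db\sqrt{\frac{C\log(4/\delta)}{m_1}},\qquad \gamma=(b+2\Delta)^2\sqrt{\frac{K\log(8K/\delta)}{m_2}},\qquad \xi=\frac{c\log(c'm_3)\log(2c''/\delta)}{m_3}.$$

1. Let $\phi_0(x)=\|x\|_*^2/d$. Draw a sample $S_1$ of size $m_1$ from $P_{\phi_0}$, and set $\hat v=\mathrm{REG}(S_1,\delta/4)$.
2. For each $i$, draw a sample $T_i$ of size $t$ from $Q_i$, and set
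$$\hat a_i=\sqrt{\Theta_i}\,\Big(\gamma+\frac1t\sum_{(x,y)\in T_i}\big(|x^\top\hat v-y|+\Delta\big)^2\Big)^{1/2}.$$
3. Let $\hat\phi(x)=\xi\|x\|_*^2+(1-d\xi)\phi_{\hat a}(x)$. Draw a sample $S_3$ of size $m_3$ from $P_{\hat\phi}$, and return $\hat w=\mathrm{REG}(S_3,\delta/2)$.

---

**Theorem 5.1** (Sabato and Munos). *There is a universal constant $c_0$ for which the following is true. Assume (1), let $\delta\in(0,1)$, and let $m\ge\big(c_0\,d\log(2d)\log(2/\delta)\big)^{5/4}$. Then Algorithm 1 requests at most $m$ labels, and with probability at least $1-\delta$,*
$$L(\hat w)-L_\star\le\frac{C\rho^\star_{\mathcal A}\log(2/\delta)}{m}+O\!\left(\frac{d\,\Lambda^{1/2}K^{1/4}\log^{1/4}(2K/\delta)\log(2/\delta)}{m^{6/5}}\;b\sqrt{\rho^\star_{\mathcal A}}\right).$$

The original statement has $\log(3/\delta)$ in the leading term and two further nonnegative remainder terms, so it follows from this one. In the threshold and the remainder, the factors of $2$ only make explicit the convention that the logarithms are bounded away from zero.

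The proof rests on one lemma, which shows that $\hat a_i$ overestimates the oracle weight by a small additive amount.

**Lemma 5.2.** *Let $\eta=2\Delta+\sqrt{2\gamma}$. Under the assumptions of Theorem 5.1, with probability at least $1-\delta/2$,*
$$\sqrt{\mu_i}\le\hat a_i\le\sqrt{\mu_i}+\eta\sqrt{\Theta_i}\qquad\text{for all }i. \tag{6}$$

*Proof.* For a function $f\ge0$, let
$$N_i(f)=\Big(\gamma+\frac1t\sum_{(x,y)\in T_i}f(x,y)^2\Big)^{1/2}.$$
This is the length of a vector in $\mathbb R^{t+1}$. It is monotone in $f$, and the triangle inequality gives $N_i(f+u)\le N_i(f)+u$ for any constant $u\ge0$. We have $\hat a_i=\sqrt{\Theta_i}\,N_i(z)$, where $z(x,y)=|x^\top\hat v-y|+\Delta$.

For large $c_0$, (2) applies to the first stage with $R^2=d$ and $\rho(\phi_0)=d\,\mathbb E r^2\le d^2b^2$. Thus $\|\hat v-w_\star\|\le\Delta$, except with probability $\delta/4$. Since $\|x\|_*=1$ on $T_i$, this implies $r\le z\le r+2\Delta$ on every $T_i$.

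By (5) and Hoeffding's inequality, the average of $r^2$ over $T_i$ is within $\gamma$ of $s_i^2$ for every $i$, except with probability $2Ke^{-2t\gamma^2/b^4}$. This is at most $\delta/4$, because $2t\ge m_2/K$. On this event, $s_i^2\le N_i(r)^2\le s_i^2+2\gamma$.

When both events hold,
$$s_i\le N_i(r)\le N_i(z)\le N_i(r)+2\Delta\le s_i+\sqrt{2\gamma}+2\Delta. \tag{7}$$
Multiplying by $\sqrt{\Theta_i}$ gives (6). ∎

*Proof of Theorem 5.1.* The algorithm requests $m_1+Kt+m_3\le m$ labels. Write $\rho^\star=\rho^\star_{\mathcal A}$, $\ \ell=\log(2/\delta)$ and $h=d\ell/m^{4/5}$. Define $\kappa$ by $(1-d\xi)m_3=(1-\kappa)m$, so that
$$\kappa=\frac{m_1+m_2+d\xi m_3}{m}=O\big(m^{-1/5}(1+h\log m)\big). \tag{8}$$
For large $c_0$ we have $h\le1$, and hence $\kappa\le1/2$. In particular $d\xi\le1/2$, so $\hat\phi$ is a weight function.

Condition on an outcome of the first two stages that satisfies (6). Since $\hat\phi\ge(1-d\xi)\phi_{\hat a}$, substituting (6) in (3) and using (4) gives
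$$(1-d\xi)\,\rho(\hat\phi)\le\Big(\sum_ip_i\hat a_i\Big)\Big(\sum_ip_i\mu_i/\hat a_i\Big)\le\big(\sqrt{\rho^\star}+\eta\sqrt\Lambda\big)\sqrt{\rho^\star}.$$
By the choice of $\xi$, (2) applies to the third stage with $R^2=1/\xi\le m_3$. Therefore, except with conditional probability $\delta/2$,
$$L(\hat w)-L_\star\le\frac{C\ell}{m}\cdot\frac{\rho^\star+\eta\sqrt{\Lambda\rho^\star}}{1-\kappa}\le\frac{C\ell}{m}\Big(\rho^\star+2(\kappa b+\eta)\sqrt{\Lambda\rho^\star}\Big). \tag{9}$$
The last step uses $1/(1-\kappa)\le1+2\kappa\le2$ and (4). The total failure probability is at most $\delta$.

It remains to check that $\kappa b+\eta=O(b\epsilon)$, where $\epsilon=d\,(K\log(2K/\delta))^{1/4}m^{-1/5}$. Since $h\le1$, we have $h\le\sqrt{dh}\le d^{3/4}h^{1/4}\le\epsilon$. By (8), the boundedness of $m^{-1/5}\log m$, and the definitions of $\Delta$ and $\gamma$,
$$\kappa=O(m^{-1/5}+h)=O(\epsilon),\qquad \Delta=O\big(b\sqrt{dh}\big)=O(b\epsilon),\qquad \sqrt\gamma=O\big(b(1+\sqrt{dh})\,\epsilon/d\big)=O(b\epsilon).$$
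Substituting these in (9) proves the theorem. ∎

## 6 Improvement of the Remainder

The bound (9) is linear in $\Delta$, whereas the original analysis has a term proportional to $\sqrt\Delta$. The only fourth root of a sample size that remains is in $\sqrt\gamma$. It can be removed by using a confidence interval for $s_i$ instead of $s_i^2$.

Modify Algorithm 1 by setting $m_1=m_2=\lfloor m^{2/3}/2\rfloor$, $\ \gamma=0$, and
$$\hat a_i=\sqrt{\Theta_i}\,\big(N_i(z)+\tau\big),\qquad \tau=b\sqrt{2K\log(8K/\delta)/m_2},$$
with $N_i$ and $z$ as in the proof of Lemma 5.2. This gives a smaller remainder, at the price of a larger threshold on $m$.

**Theorem 6.1.** *Assume (1), let $\delta\in(0,1)$ and $\ell=\log(2/\delta)$, and let $m\ge(c_0\,d\log(2d)\,\ell)^{3/2}$ for a sufficiently large universal $c_0$. Then the modified algorithm requests at most $m$ labels, and with probability at least $1-\delta$,*
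$$L(\hat w)-L_\star\le\frac{C\rho^\star_{\mathcal A}\,\ell}{m}+O\!\left(\frac{\ell\sqrt{d^2\ell+K\log(2K/\delta)}}{m^{4/3}}\;b\sqrt{\Lambda\rho^\star_{\mathcal A}}\right).$$

*Proof.* The average $\bar Z$ of $t$ i.i.d. variables in $[0,1]$ with mean $p$ satisfies, for $u>0$,
$$\mathbb P\Big[\big|\sqrt{\bar Z}-\sqrt p\big|>u\Big]\le2e^{-tu^2} \tag{10}$$
(see Appendix C). Apply this to $r^2/b^2$ with $u=\tau/b$. Except with probability $\delta/4$, we get $|N_i(r)-s_i|\le\tau$ for all $i$. The new threshold on $m$ ensures that the first-stage bound still applies. Hence, with probability at least $1-\delta/2$, (7) becomes
$$s_i\le N_i(r)+\tau\le N_i(z)+\tau\le N_i(r)+2\Delta+\tau\le s_i+2\Delta+2\tau.$$
Thus (6) holds with $\eta=2\Delta+2\tau$.

Now let $h=d\ell/m^{2/3}\le1$. Then $\kappa=O(m^{-1/3}(1+h\log m))$, which is at most $1/2$ for large $c_0$, and (9) follows as before. Let $\epsilon=m^{-1/3}\sqrt{d^2\ell+K\log(2K/\delta)}$, so that $\epsilon\ge\sqrt{dh}\ge h$. Then $\kappa=O(m^{-1/3}+h)=O(\epsilon)$ and $\eta=O(b\epsilon)$. Substituting in (9) completes the proof. ∎

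## 7 Discussion

The proof uses one probability estimate for each stage of the algorithm, and the rest is deterministic. Lemma 5.2 does not use the independence of the first two stages. It holds for any pilot within distance $\Delta$ of $w_\star$, even one computed from the samples $T_i$. The exponent $4/3$ is known to be minimax optimal for the pseudo-regret of stratified Monte-Carlo integration (Carpentier and Munos, 2012). We do not claim a corresponding lower bound for regression.

## Appendix A: Proof of Theorem 2.1

This is the argument of Hsu and Sabato. Change coordinates so that $\Sigma=I$, and let $V=\mathbb E[\|X\|^2r^2]$. Split the sample into $k=\lceil8\log(1/\delta)\rceil\le10\log(1/\delta)$ blocks of size $q=\lfloor n/k\rfloor$. Take $c=320$, $c'=3$ and $c''=e$. Since $d\le R^2$, we have $q\ge n/(2k)\ge8R^2\log(8d)$.

On one block, let $\hat\Sigma$ be the average of $xx^\top$, and let $g$ be the average of $x(y-x^\top w_\star)$. A least squares solution $w$ on the block satisfies $\hat\Sigma(w-w_\star)=g$.

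The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives the following: the average of $q$ i.i.d. positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $R^2$, has smallest eigenvalue above $1/2$ except with probability $de^{-q/(8R^2)}$. For $\hat\Sigma$ this probability is at most $1/8$. The summands of $g$ have mean zero, so $\mathbb E\|g\|^2=V/q$. By Markov's inequality, $\|g\|^2\le8V/q$ except with probability $1/8$. Thus $\|w-w_\star\|\le\beta:=\sqrt{32V/q}$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the $k$ block solutions are within $\beta$ of $w_\star$, except with probability $e^{-k/8}\le\delta$. Call these solutions good. Among the balls that are centered at a block solution and contain more than half of the solutions, $\mathrm{REG}$ selects a smallest one and returns its center. The ball of radius $2\beta$ around a good solution qualifies. So the selected ball has radius at most $2\beta$, and it contains a good solution. Hence $\|\hat w-w_\star\|^2\le9\beta^2\le5760\,V\log(1/\delta)/n$. ∎

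Sections 3–6 use only the statement of Theorem 2.1, so they hold with any constants for which it is valid.

## Appendix B: Degenerate Cases

If $b=0$, then every weight function has zero risk. Any positive $\hat a_i$ may be used, and (2) gives zero excess loss.

If $X=0$, then $Y=0$ by (1). Such a point contributes nothing to the expectations in Section 3, with the convention $0/0=0$, so weight functions may vanish there. A stratum of probability zero, or with $\Theta_i=0$, is given $\hat a_i=0$ and omitted from all sums.

If $t=0$, read the empty averages as zero. Then $K>m_2$, so $\gamma\ge b^2\ge s_i^2$, and the concentration event in Lemma 5.2 holds surely. The same is true in Section 6, where $\tau\ge b\ge s_i$.

## Appendix C: Proof of Inequality (10)

Bounds of this form go back to Okamoto (1959). The cases $p\in\{0,1\}$ are trivial, so let $0<p<1$. Theorem 1 of Hoeffding (1963) bounds $\mathbb P[\bar Z\ge q]$ for $q\in[p,1]$, and $\mathbb P[\bar Z\le q]$ for $q\in[0,p]$, by $e^{-t\,\mathrm{kl}(q,p)}$, where
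$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
Applying $\log v\ge2(1-v^{-1/2})$ to both terms gives
$$\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2+\big(\sqrt{1-q}-\sqrt{1-p}\big)^2\ge(\sqrt q-\sqrt p)^2 .$$
Take $\sqrt q=\sqrt p\pm u$ and add the two tail bounds. If $\sqrt p\pm u$ lies outside $[0,1]$, the corresponding tail is empty. ∎
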